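# Generic Quadratic Convergence and Optimality of Semismooth Newton Methods for Risk-Averse Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semismooth Newton methods for risk-averse Markov decision processes are known to converge quadratically near the solution if their local models are accurate to second order. We prove that this hypothesis holds, on the whole space, for every Markovian coherent risk measure and almost every stage cost. More precisely, with $N$ state-action pairs, convergence of order $q\in(1,2]$ can fail only on a set of costs of zero $(N-2+q)$-dimensional Hausdorff measure. For randomly perturbed costs, the quadratic constant is polynomial in the problem parameters. These orders are optimal among all deterministic or randomized algorithms that access the risk measure through worst-case distributions, even for law-invariant risk measures. We also show that the fully linearized method converges globally on all instances exactly when the discount factor is below $1/3$.

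## 1 Introduction

Risk-averse Markov decision processes (MDPs) describe sequential decisions in which unfavorable outcomes matter more than their probabilities suggest. Ruszczyński [2] showed that Markovian coherent risk measures preserve the Bellman equation, and he extended value and policy iteration to this setting. One evaluation of the resulting Bellman operator requires a convex program for each state-action pair. The number of evaluations is therefore a natural measure of efficiency.

Gargiani, Micheli, Tsiamis and Lygeros [1] treat this equation as a root-finding problem and derive three semismooth Newton methods, SNMI, SNMII and SNMIII. Their main rate result [1, Theorem 3] gives local Q-quadratic convergence under a second-order bound on the model error. They verify the bound for piecewise affine risk measures such as Conditional Value at Risk (CVaR). For SNMIII they prove local superlinear convergence under piecewise differentiability [1, Theorem 8] and leave global convergence open.

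Other results on the order of convergence also need structure, such as Hölder continuous derivatives [3], higher-order semismoothness [4] or semialgebraicity [5]. Without it, policy iteration over compact control sets is known to be superlinear, with no stated order [6]. Recent work on robust MDPs gives strongly polynomial bounds at fixed discount for several polyhedral families [7, 8, 9]. For general compact sets, [8] bounds the number of policy updates but assumes that each nonlinear policy evaluation is solved exactly. Random costs have been used to analyze policy iteration for deterministic games on finite graphs [10].

Here we assume nothing about the risk measure beyond coherence, and we ask for which stage costs fast convergence occurs. For finite discounted MDPs with $N$ state-action pairs,

1. we prove that the hypothesis of [1, Theorem 3] holds for all three methods and almost every cost, and that order $q\in(1,2]$ holds outside an $\mathcal H^{N-2+q}$-null set of costs (Theorem 3);
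2. we bound the quadratic constant polynomially under random cost perturbations, so that SNMI and SNMII need $O(\log N)+\log_2\log_2(1/\varepsilon)$ iterations from any starting point when the other parameters are fixed (Theorem 4 and Corollary 5);
3. we answer the global convergence question for SNMIII with the exact threshold $1/3$ on the discount factor (Proposition 6);
4. we prove, for every $q\in(1,2]$, a matching lower bound for all algorithms based on worst-case distributions (Theorem 7).

The last result also shows that "almost every cost" cannot be replaced by "every cost".

Section 2 fixes the setting and Section 3 contains the convergence theory. Sections 4 and 5 apply it to the three methods. Section 6 proves the lower bound.

## Notation

We write $\|\cdot\|$ for the infinity norm, $|\cdot|$ for the Euclidean norm, $e$ for the all-ones vector and $\mathbb S^n$ for the probability simplex. Vector inequalities are componentwise. The $s$-dimensional Hausdorff measure is $\mathcal H^s$; in $\mathbb R^N$, the $\mathcal H^N$-null sets are the Lebesgue-null sets. The second difference of a function $\varphi$ is
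$$\mathsf S\varphi(v,u)=\varphi(v+2u)-2\varphi(v+u)+\varphi(v).$$

## 2 Risk-Averse Markov Decision Processes

The states are $1,\dots,n$. State $i$ has a finite nonempty action set $\mathcal A(i)$, and $N$ is the total number of state-action pairs. The discount factor is $\gamma\in(0,1)$, the nominal kernel is $P$, and the stage cost is a vector $g\in\mathbb R^N$.

A Markovian coherent risk measure acts through a risk-transition map $\chi$ with the dual representation [2]
$$\chi_{ia}(v):=\chi(v,P(i,a))=\max_{p\in\mathcal P_{ia}}\langle p,v\rangle ,\tag{1}$$
where $\mathcal P_{ia}\subseteq\mathbb S^n$ is nonempty, compact and convex. These sets are otherwise arbitrary. Each $\chi_{ia}$ is convex and 1-Lipschitz. The Bellman operator
$$(Dv)(i)=\min_{a\in\mathcal A(i)}\{g(i,a)+\gamma\chi_{ia}(v)\}\tag{2}$$
is a monotone $\gamma$-contraction. Its fixed point $v^*$ is the optimal cost, and it is the only root of the residual $r(v)=v-Dv$.

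A maximizer in (1) is called *worst-case at $v$*, and a minimizer in (2) is called *greedy at $v$*. The *gap* of a state-action pair is
$$\Delta_{ia}=g(i,a)+\gamma\chi_{ia}(v^*)-v^*(i)\ge0 .$$
A policy is optimal exactly when all its actions have zero gap.

## 3 Semismooth Newton Methods

We treat the schemes of [1] together. A *local model at $x$* is an operator
$$(Mv)(i)=\min_{a\in\mathcal A'(i)}\Big\{g(i,a)+\gamma\max_{p\in\mathcal P'_{ia}}\langle p,v\rangle\Big\},$$
where each $\mathcal A'(i)\subseteq\mathcal A(i)$ contains an action that is greedy at $x$, and each $\mathcal P'_{ia}\subseteq\mathcal P_{ia}$ is compact and contains a distribution that is worst-case at $x$. Then $M$ is a monotone $\gamma$-contraction and $Mx=Dx$. The *Newton iterate* $x^+$ is the fixed point of $M$. The three methods are the following special cases.

- SNMI keeps all actions and one worst-case distribution for each.
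- SNMII keeps one greedy action per state and the full sets $\mathcal P_{ia}$.
- SNMIII keeps one greedy action per state and one worst-case distribution for it.

In the notation of [1], the Newton approximation is $\xi(x,d)=d+Dx-M(x+d)$. It is a Lipschitz homeomorphism whose inverse has modulus at most $1/(1-\gamma)$, so the first hypothesis of [1, Theorem 3] always holds. The second hypothesis concerns $r(x)+\xi(x,v^*-x)=v^*-Mv^*$. Define
$$\omega(x)=\sup\{\|v^*-Mv^*\|: M\text{ is a local model at }x\}.$$
That hypothesis holds for all the schemes whenever $\omega(x)=O(\|x-v^*\|^2)$ near $v^*$.

Our first lemma relates $\omega$ to the linearization errors
$$B_{ia}(x)=\max\{\chi_{ia}(v^*)-\langle p,v^*\rangle : p\in\mathcal P_{ia}\text{ is worst-case at }x\}\ge0 .$$

**Lemma 1.** *Let $x\in\mathbb R^n$ and $E=\|x-v^*\|$. Let $\eta>0$ be a lower bound on all positive gaps. Then*

*(a) $\|x^+-v^*\|\le\omega(x)/(1-\gamma)$;*

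*(b) $B_{ia}(x)\le 2E$ and $B_{ia}(x)\le\mathsf S\chi_{ia}(v^*,x-v^*)$;*

*(c) $\omega(x)\le2\gamma E$;*

*(d) if $2E\le\eta$, then $\omega(x)\le\gamma\max\{B_{ia}(x):\Delta_{ia}=0\}$.*

*Proof.* Part (a) follows from $\|x^+-v^*\|\le\gamma\|x^+-v^*\|+\|Mv^*-v^*\|$.

For (b), let $u=x-v^*$ and let $p$ be worst-case at $x$. Then
$$\chi_{ia}(v^*)-\langle p,v^*\rangle=\chi_{ia}(v^*)-\chi_{ia}(x)+\langle p,u\rangle\le2E .$$
Substituting $\langle p,u\rangle\le\chi_{ia}(x+u)-\chi_{ia}(x)$ gives the second bound.

For (c) and (d), note that $(Mv^*)(i)-v^*(i)$ is a minimum over $a\in\mathcal A'(i)$ of terms lying in $[\Delta_{ia}-\gamma B_{ia}(x),\,\Delta_{ia}]$. Every term is at least $-2\gamma E$. If $a$ is greedy at $x$, then
$$g(i,a)+\gamma\chi_{ia}(v^*)\le(Dx)(i)+\gamma E\le v^*(i)+2\gamma E,$$
so $\Delta_{ia}\le2\gamma E$. This proves (c).

If $2E\le\eta$, then $2\gamma E<\eta$. Greedy actions therefore have zero gap, and the minimum is nonpositive. Terms with a positive gap are positive, so the minimum is attained at a pair with zero gap. This proves (d). ∎

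We next need a pointwise estimate for convex functions. It is of a known type: the case $q=2$ follows from Alexandrov's theorem [11], and [12] bounds the dimension of the sets of given Hölder exponent. We prove the version that we use.

**Lemma 2.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and let $q\in(1,2]$. As $u\to0$, we have $\mathsf S\varphi(v,u)=o(|u|)$ for every $v$, and $\mathsf S\varphi(v,u)=O(|u|^q)$ for $\mathcal H^{n-2+q}$-almost every $v$.*

*Proof.* A finite convex function satisfies $\varphi(v+u)=\varphi(v)+\varphi'(v;u)+o(|u|)$. The directional derivative is positively homogeneous, so it cancels in $\mathsf S\varphi$. This gives the first claim.

The distributional Laplacian of $\varphi$ is a nonnegative Radon measure $\mu$. Put $s=n-2+q$, and let $\mathbb B(v,\rho)$ denote a Euclidean ball. For any Radon measure, the set of points where $\limsup_{\rho\downarrow0}\rho^{-s}\mu(\mathbb B(v,\rho))=\infty$ is $\mathcal H^s$-null [13, Theorem 6.9]. Fix $v$ outside this set and a subgradient $p$ at $v$. Let
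$$h(u)=\varphi(v+u)-\varphi(v)-\langle p,u\rangle\ge0,$$
and let $\bar h(\rho)$ be the mean of $h$ over $\mathbb B(0,\rho)$.

Write $V_\rho$ for the volume of this ball. Differentiating and then integrating by parts against $(\rho^2-|u|^2)_+/2$ gives
$$\bar h'(\rho)=\frac1{\rho V_\rho}\int_{\mathbb B(0,\rho)}\langle\nabla h(u),u\rangle\,du=\frac1{2\rho V_\rho}\int(\rho^2-|w-v|^2)_+\,\mu(dw)=O(\rho^{q-1}).$$
Since $\bar h$ is locally Lipschitz and $\bar h(0+)=0$, we obtain $\bar h(\rho)=O(\rho^q)$.

By convexity, $h(u)$ is at most the mean of $h$ over $\mathbb B(u,|u|)$. Because $h\ge0$, that mean is at most $2^n\bar h(2|u|)$. Hence
$$0\le\mathsf S\varphi(v,u)=h(2u)-2h(u)\le h(2u)=O(|u|^q).\qquad∎$$

We can now state the main result. Its first part is the standard superlinear behavior of semismooth Newton methods [4, 6], recorded because it removes the assumption of [1, Theorem 8].

**Theorem 3.** *Fix the discount factor, the kernel and any Markovian coherent risk measure.*

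*(i) For every cost $g$, we have $\omega(x)=o(\|x-v^*\|)$ as $x\to v^*$.*

*(ii) For each $q\in(1,2]$ there is a set $\mathcal E_q\subset\mathbb R^N$ with $\mathcal H^{N-2+q}(\mathcal E_q)=0$ such that every $g\notin\mathcal E_q$ admits a constant $K<\infty$ with*
$$\|x^+-v^*\|\le\frac{\omega(x)}{1-\gamma}\le K\|x-v^*\|^q\qquad\text{for all }x\in\mathbb R^n .\tag{3}$$

*In particular, for Lebesgue-almost every cost, all three methods satisfy the hypotheses of [1, Theorem 3] and converge locally Q-quadratically, however ties are broken.*

*Proof.* Part (i) follows from Lemma 1(b), Lemma 1(d) and Lemma 2.

For (ii), let $Z\subset\mathbb R^n$ be the union of the exceptional sets of Lemma 2 for the $N$ functions $\chi_{ia}$. This set does not depend on $g$, and $\mathcal H^{n-2+q}(Z)=0$. Let $\mathcal E_q$ be the set of costs for which $v^*\in Z$.

If $g\notin\mathcal E_q$, Lemmas 1 and 2 provide $C,\rho>0$ such that $\omega(x)\le C\|x-v^*\|^q$ when $\|x-v^*\|\le\rho$. For the remaining $x$, Lemma 1(c) gives $\omega(x)\le2\rho^{1-q}\|x-v^*\|^q$. This proves (3).

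It remains to measure $\mathcal E_q$. For a policy $\pi$, let $Y_\pi\subset\mathbb R^N$ be the $(N-n)$-dimensional subspace of vectors that vanish at all pairs $(i,\pi(i))$. Define the Lipschitz map
$$\Phi(v,y)(i,a)=v(i)-\gamma\chi_{ia}(v)+y(i,a).$$
Every cost satisfies $g=\Phi(v^*,\Delta)$, with $\Delta\in Y_\pi$ for an optimal $\pi$. Therefore $\mathcal E_q\subseteq\bigcup_\pi\Phi(Z\times Y_\pi)$.

The product of a set of diameter at most $d\le1$ with a unit cube of $Y_\pi$ is covered by $O(d^{-(N-n)})$ sets of diameter $O(d)$. Applying this to covers of $Z$ shows that $Z\times Y_\pi$ is $\mathcal H^{N-2+q}$-null. Lipschitz maps and finite unions preserve this property. ∎

Theorem 3 gives no control on $K$, so the quadratic phase could begin arbitrarily late. The next result rules this out with high probability when the costs are slightly perturbed, in the spirit of smoothed analysis [14]. Changing variables from $g$ to $v^*$ can distort volume by a factor exponential in $n$. We avoid this loss by estimating curvature directly in the space of costs.

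**Theorem 4.** *Let $g$ be uniformly distributed on an axis-parallel cube of side $\sigma>0$ in $\mathbb R^N$, and let $\delta\in(0,1)$. For every Markovian coherent risk measure, with probability at least $1-\delta$, inequality (3) holds with $q=2$ and*
$$K=\frac{256\,n^4N}{(1-\gamma)^3\,\delta^2\,\sigma}.\tag{4}$$

*Proof.* **Step 1: isolating the optimal policy.** We use an isolation argument in the manner of [15]. Put $\eta=\delta\sigma/(2N)$. Let $\mathcal G$ be the set of costs for which, at every state, all actions but one have gap larger than $\eta$.

If $g\notin\mathcal G$, there is a pair $(i,a)$ with $\Delta_{ia}\le\eta$ such that another action at $i$ has zero gap. Then $v^*$ equals the optimal cost $v^\circ$ of the MDP with $(i,a)$ deleted, and
$$g(i,a)\in v^\circ(i)-\gamma\chi_{ia}(v^\circ)+[0,\eta].$$
Since $v^\circ$ does not depend on $g(i,a)$, this inclusion has probability at most $\eta/\sigma$. A union bound gives $\Pr(g\notin\mathcal G)\le\delta/2$.

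Divide the cube into equal subcubes of side $b$, where $(1-\gamma)\eta/4\le b\le(1-\gamma)\eta/2$. Within a subcube, $v^*$ varies by at most $b/(1-\gamma)$. Each gap thus varies by at most $2b/(1-\gamma)\le\eta$. If a subcube meets $\mathcal G$, all its costs therefore have the same unique optimal policy $\pi$. From now on we condition on such a subcube. The vector $c=(g(i,\pi(i)))_i$ is then uniform on an $n$-dimensional cube of side $b$.

**Step 2: a convex function of the cost.** Write $\chi_\pi(v)=(\chi_{i\pi(i)}(v))_i$. For $w\in\mathbb R^n$, let $V(w)$ solve $v=w+\gamma\chi_\pi(v)$, and put $F(w)=\langle e,V(w)\rangle$. Note that $V(c)=v^*$.

Let $Q$ be any matrix whose $i$-th row lies in $\mathcal P_{i\pi(i)}$ for every $i$. Since $(I-\gamma Q)^{-1}$ has nonnegative entries, $V(w)\ge(I-\gamma Q)^{-1}w$. Equality holds if the rows are worst-case at $V(w)$. Hence
$$F(w)=\max_Q\,\langle e,(I-\gamma Q)^{-1}w\rangle.\tag{5}$$
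Thus $F$ is convex, and its slopes along each coordinate lie in $[0,L]$, where $L=n/(1-\gamma)$.

**Step 3: curvature at a random cost.** On a line parallel to a coordinate axis, the second derivative of $F$ is a measure $\mu$ of mass at most $L$. We use the one-dimensional Hardy–Littlewood inequality: the union of the open intervals $J$ with $\mu(J)>\Lambda\cdot\operatorname{length}(J)$ has length at most $2L/\Lambda$. At a point outside this union, the restriction of $F$ is differentiable, and its slopes change by at most $\Lambda|t|$ over a displacement $t$.

Take $\Lambda=4nL/(b\delta)$ and let $e_j$ be the coordinate vectors. By Fubini's theorem and a union bound, with conditional probability at least $1-\delta/2$ all partial derivatives exist at $c$ and
$$F(c+te_j)\le F(c)+t\,\partial_jF(c)+\tfrac12\Lambda t^2\qquad\text{for all } t\in\mathbb R,\ j\le n.$$
On this event the vector of partial derivatives is the unique subgradient at $c$. Writing $c+u$ as the average of the points $c+nu(j)e_j$, we obtain
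$$0\le F(c+u)-F(c)-\langle\nabla F(c),u\rangle\le\tfrac12\Lambda n^2\|u\|^2 .$$
Consequently
$$\mathsf SF(c,u)\le2\Lambda n^2\|u\|^2\qquad\text{for all }u.\tag{6}$$

**Step 4: returning to the Newton error.** Fix $x$ and put $E=\|x-v^*\|$. Choose the rows of $Q$ to be worst-case at $x$ and to attain the entries of $B=(B_{i\pi(i)}(x))_i$. Set $u=x-\gamma\chi_\pi(x)-c$. Since $c=v^*-\gamma\chi_\pi(v^*)$, we have $\|u\|\le2E$. Also $V(c+u)=x$.

By (5), the linear function $\ell(w)=\langle e,(I-\gamma Q)^{-1}w\rangle$ satisfies $\ell\le F$, with equality at $c+u$. Moreover $(I-\gamma Q)v^*-c=\gamma B\ge0$. Therefore
$$\gamma\|B\|\le\ell(\gamma B)=F(c)-\ell(c)=F(c)-2\ell(c+u)+\ell(c+2u)\le\mathsf SF(c,u).$$
By (6), this is at most $8\Lambda n^2E^2$.

With probability at least $1-\delta$, both $g\in\mathcal G$ and (6) hold. If $2E\le\eta$, Lemma 1(d) then gives $\omega(x)\le8\Lambda n^2E^2$. Otherwise Lemma 1(c) gives $\omega(x)\le4E^2/\eta$. Both $8\Lambda n^2$ and $4/\eta$ are at most $256n^4N/((1-\gamma)^2\delta^2\sigma)$, which proves (4). ∎

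## 4 SNM I and SNM II

The first two methods are monotone after one step [1, 2]. This turns (3) into a global iteration bound.

**Corollary 5.** *Let $\{v_k\}$ be generated by SNMI or SNMII from any $v_0$.*

*(i) If $g\notin\mathcal E_q$, there is $c>0$ with $\|v_k-v^*\|\le\exp(-cq^k)$ for all large $k$.*

*(ii) Suppose that the cube in Theorem 4 lies in $[-R,R]^N$, and let $K$ be given by (4). With probability at least $1-\delta$,*
$$\|v_{k_0+j}-v^*\|\le R\,2^{-2^j}\quad\text{for all }j\ge0,\qquad k_0=1+\Big\lceil\frac1{1-\gamma}\log\frac{4KR}{1-\gamma}\Big\rceil .$$

*Proof.* Let $M_k$ be the model at $v_k$. For SNMI we have $M_k\le D$, so $v_{k+1}\le v^*$. For $k\ge1$,
$$v_k=M_{k-1}v_k\le Dv_k=M_kv_k.$$
Iterating $M_k$ gives $Dv_k\le v_{k+1}\le v^*$. For SNMII we have $M_k\ge D$, and all the inequalities are reversed. In both cases $\|v_{k+1}-v^*\|\le\gamma\|v_k-v^*\|$ for $k\ge1$.

By (3), the numbers $a_k=K^{1/(q-1)}\|v_k-v^*\|$ satisfy $a_{k+1}\le a_k^q$. They tend to zero, which proves (i).

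For (ii), both $v_1$ and $v^*$ have norm at most $R/(1-\gamma)$. Hence $a_{k_0}\le1/2$ and $a_{k_0+j}\le2^{-2^j}$. Finally, $\sigma\le2R$ implies $1/K\le R$. ∎

Accuracy $\varepsilon R$, for $\varepsilon\le1/2$, is therefore reached with probability at least $1-\delta$ within
$$\log_2\log_2\frac1\varepsilon+O\Big(\frac1{1-\gamma}\log\frac{4NR}{(1-\gamma)\delta\sigma}\Big)\tag{7}$$
iterations. The bound is the same for every risk measure and is logarithmic in the size of the MDP.

For SNMII, (7) counts outer iterations. The inner Newton iteration that [1, 2] use to evaluate a policy is SNMI on a single-action MDP. There are finitely many policies, so for almost every $g$ all these inner iterations converge globally and Q-quadratically as well.

## 5 SNM III

SNMIII is the risk-averse counterpart of the algorithm of Pollatschek and Avi-Itzhak for Markov games. That algorithm converges under a restrictive contraction condition [16] and can cycle in general [17]. In the present setting the elementary contraction condition turns out to be exact, already for CVaR.

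**Proposition 6.** *If $\gamma<1/3$, SNMIII converges from every starting point, for every cost and every Markovian coherent risk measure. For each $\gamma\ge1/3$ it has a two-cycle on a CVaR MDP with four states and two actions. For $\gamma>1/3$ the cycle involves no ties and persists under small changes of the cost.*

*Proof.* Lemma 1 gives $\|x^+-v^*\|\le\frac{2\gamma}{1-\gamma}\|x-v^*\|$, which proves the first claim.

For $i\in\{1,2\}$, give state $i$ two actions. The first costs $\gamma$ and leads to $i$. The second costs $0$ and leads to $i+2$ or $3-i$ with equal probabilities. State $i+2$ has the same two transitions as state $i$, with both costs lowered by $1$. CVaR at level $1/2$ selects the larger of two equally likely outcomes, so
$$(Dv)(i)=\gamma\min\big\{1+v(i),\ \max\{v(i+2),v(3-i)\}\big\},\qquad(Dv)(i+2)=(Dv)(i)-1 .$$
The solution is $v^*=(0,0,-1,-1)$.

Let $t=\gamma/(1-\gamma)\ge1/2$ and $x=(t,-t,t-1,-t-1)$. At states 1 and 3 the second action is greedy. Since $t-1\ge-t$, the point mass at state 3 is worst-case for it. At states 2 and 4 the first action is greedy, since $1-t\le t$. Solving the resulting linear system gives
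$$x^+=(-t,\,t,\,-t-1,\,t-1).$$
This is the image of $x$ under the symmetry $1\leftrightarrow2$, $3\leftrightarrow4$ of the MDP, so the symmetric choices lead back to $x$.

For $\gamma>1/3$ all the comparisons are strict. The solutions of the two linear systems depend continuously on $g$, so the cycle persists. ∎

Generic costs therefore do not make SNMIII globally convergent. A fallback to value iteration, as in residual conditioned policy iteration [18], does. Set $v_{k+1}=v_k^+$ if $\|r(v_k^+)\|\le\gamma\|r(v_k)\|$, and set $v_{k+1}=Dv_k$ otherwise. We have
$$\|r(Dv)\|\le\gamma\|r(v)\|,\qquad(1-\gamma)\|v-v^*\|\le\|r(v)\|\le2\|v-v^*\|.$$
Whenever (3) holds with $q=2$, it follows that
$$\|r(v_{k+1})\|\le\min\Big\{\gamma\|r(v_k)\|,\ \frac{2K}{(1-\gamma)^2}\|r(v_k)\|^2\Big\}.$$
Started from $v_0=0$, this variant also satisfies (7), by the argument of Corollary 5. It solves one linear system per iteration.

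## 6 Computational Considerations

We now ask whether any method can solve fewer convex programs. An *oracle call* at $x$ returns, for every pair $(i,a)$, a distribution that is worst-case at $x$, selected by a fixed rule. An *algorithm* knows $\gamma$, $P$ and $g$, and learns about $\chi$ only through oracle calls. It may use unlimited computation, memory and randomness, with measurable decision rules. We write $\hat v_k$ for its estimate after $k$ calls.

Value iteration, SNMI and SNMIII make one call per iteration. SNMII fits the model when its inner iterations are counted.

For smooth scalar equations, memory raises the attainable order above two [19], so the optimality of Newton's method is not automatic. The proof below reveals a hard instance one scale at a time, a strategy familiar from oracle lower bounds in optimization [20]. The additional requirement here is that one risk measure be hard for a large set of costs, although the algorithm knows the cost exactly.

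**Theorem 7.** *Fix $q\in(1,2]$, $\gamma\in(0,1)$, $n\ge3$, the action sets and an algorithm. There are a kernel, a law-invariant coherent risk measure with an oracle, and a set $\mathcal C\subset\mathbb R^N$ with $\mathcal H^{N-2+q}(\mathcal C)>0$ such that the following holds. For every $g\in\mathcal C$, almost surely there is $C<\infty$ with*
$$\|\hat v_k-v^*\|\ge\exp(-Cq^k)\qquad\text{for all }k\ge0 .\tag{8}$$

*Proof.* **Step 1: reduction to a scalar equation.** For an atomless probability measure $\mu$ on $[0,1]$, define the convex $C^1$ function
$$f(t)=\frac12+\frac t3+\frac1{12}\int(t-s)_+\,\mu(ds),\qquad t\in[0,1].\tag{9}$$
Put
$$p(t)=\big(1-f(t)-(1-t)f'(t),\ \ f'(t),\ \ f(t)-tf'(t)\big).$$
Its entries sum to one and lie in $[\frac1{12},\frac16]$, $[\frac13,\frac5{12}]$ and $[\frac5{12},\frac12]$, respectively. Let $G_{v,\bar p}$ be the quantile function of $v$ under a distribution $\bar p$, and define
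$$\chi(v,\bar p)=\max_{t\in[0,1]}\ \sum_{l=1}^3 3p_l(t)\int_{(l-1)/3}^{l/3}G_{v,\bar p}(s)\,ds .$$
The weights are nondecreasing in $l$. Each sum is therefore a convex combination of the mean and two CVaRs, and $\chi$ is coherent and law-invariant.

Under every action, let state 1 move uniformly to $\{1,2,3\}$, and let all other states be absorbing. Sort the first three entries of $x$ as $x_{(1)}\le x_{(2)}\le x_{(3)}$. Put $z=(x_{(2)}-x_{(1)})/(x_{(3)}-x_{(1)})$, with $z=0$ if the entries coincide. Since $f$ is the maximum of its tangents,
$$\chi_{1a}(x)=x_{(1)}+(x_{(3)}-x_{(1)})f(z).$$
The oracle returns $p(z)$ arranged in the order of these entries, with ties broken by index. This distribution lies in $\mathcal P_{1a}$ by the rearrangement inequality, and it is worst-case at $x$. A call thus reveals only $f(z)$ and $f'(z)$ at one *query point* $z$.

Choose a reference action in each state, with cost $\bar g(i)$. Let $y\in[0,1]^{N-1}$ list the numbers $\bar g(2),\ \bar g(3)-2,\ \bar g(4),\dots,\bar g(n)$ and the differences $g(i,a)-\bar g(i)$ for the other actions. Parametrize the remaining cost by $c\in\mathbb R$ through
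$$\bar g(1)=\bar g(2)+\tau c,\qquad\tau=\frac{\bar g(3)-\bar g(2)}{1-\gamma}\ge1 .$$
The function $\psi(t)=t-\gamma f(t)$ has slopes in $[\frac12,1]$. If $c=\psi(t^*)$ with $t^*\in[0,1]$, substitution in (2) shows that
$$v^*(i)=\frac{\bar g(i)}{1-\gamma}\quad(i\ge2),\qquad v^*(1)=v^*(2)+\tau t^* .$$
The estimate $\hat v_k$ yields the number $\hat t_k=(\hat v_k(1)-v^*(2))/\tau$, which is computable from $\hat v_k$ and $y$. It satisfies $\|\hat v_k-v^*\|\ge|\hat t_k-t^*|$.

**Step 2: a random risk measure.** Put $\alpha=q-1$ and $\lambda=2^{-1/\alpha}\le\frac12$. Let $\nu$ be the law of $\sum_{l\ge1}(1-\lambda)\lambda^{l-1}b_l$, where the $b_l$ are independent fair bits. This is a Cantor measure if $q<2$ and Lebesgue measure on $[0,1]$ if $q=2$.

Fixing the first $d$ bits determines an interval of length $\lambda^d$ and mass $2^{-d}=\lambda^{\alpha d}$, which we call a *cell of depth $d$*. Comparing $\rho\in(0,1]$ with the powers of $\lambda$ gives two facts:

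- (F1) every interval of length $\rho$ has $\nu$-mass at most $4\rho^\alpha$;
- (F2) the support of $\nu$ is covered by at most $2\rho^{-\alpha}$ cells of length at most $\rho$.

Let $h=1$ on the two outer cells of depth 2 and $h=-1$ on the two inner ones. Set
$$\beta(t)=\int(t-s)_+\,h(s)\,\nu(ds).$$
The signed measure $h\nu$ is symmetric about $\frac12$ and has zero mass, hence zero first moment. So $\beta$ is a $C^1$ function that vanishes outside $(0,1)$. It is symmetric about $\frac12$, nondecreasing on $[0,\frac12]$ and at most 1. For $j\ge2$ and $t\in[\lambda^j,1-\lambda^j]$,
$$\beta(t)\ge\beta(\lambda^j)\ge(\lambda^j-\lambda^{j+1})\,2^{-j-1}\ge\tfrac14(\lambda/2)^j .\tag{10}$$

Choose an integer $A$ with $2^A\ge8/\lambda$. Define $d_2=0$, $d_{j+1}=\lceil qd_j\rceil+Aj$ and $\rho_j=\lambda^{d_j}$. Since $\sum_j(1+Aj)q^{-j}<\infty$, we have
$$\log(1/\rho_j)=O(q^j),\qquad(\rho_{j+1}/\rho_j^q)^\alpha\le2^{-Aj}.\tag{11}$$

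Attach independent uniform variables $X_I\in[0,1]$ to the cells $I$ of depths $d_2,d_3,\dots$. In (9), take the integral to be
$$\int(t-s)_+\,\nu(ds)+\sum_{j\ge2}2^{-j}\rho_j^q\sum_{I\text{ of depth }d_j}X_I\,\beta\Big(\frac{t-\min I}{\rho_j}\Big).\tag{12}$$
By self-similarity, the second derivative of $\rho_j^q\beta((t-\min I)/\rho_j)$ is a measure on $I$ of zero mass, with density $\pm1$ relative to $\nu$. Thus (12) corresponds to a probability measure $\mu$ whose density relative to $\nu$ lies in $[\frac12,\frac32]$, and Step 1 applies.

Draw $t^*\sim\nu$ and a uniform $y$, independently of each other, of the $X_I$ and of the algorithm's random seed. Set $c=\psi(t^*)$. Let $I_j$ be the almost surely unique cell of depth $d_j$ containing $t^*$. The relative position $t_j=(t^*-\min I_j)/\rho_j$ has law $\nu$.

**Step 3: each scale hides the next.** Obtain $f_j$ from $f$ by replacing the coefficients $X_{I_l}$, $l\ge j$, with fresh independent uniform variables $X'_l$. Then $f_j$ and $f$ agree, together with their derivatives, outside $I_j$.

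Conditionally on $t^*$, the coefficients of $f_j$ and the removed coefficients are all independent and uniform. Hence $t^*$, the coefficient array of $f_j$, and $(X_{I_l})_{l\ge j}$ are mutually independent. Let $\mathcal D_j$ consist of that array, $y$ and the seed. We claim that every measurable real function $T$ satisfies
$$\Pr\big(|T(\mathcal D_j,c)-t^*|\le\rho_{j+1}\big)\le C_0\,2^{-j},\qquad C_0=2+2304/\gamma.\tag{13}$$

To prove this, condition on $\mathcal D_j$, which leaves the law of $t^*$ equal to $\nu$. Write $\psi_j(t)=t-\gamma f_j(t)$ and $\rho=\rho_j^q$. We have
$$c=\psi_j(t^*)-\frac\gamma{12}\sum_{l\ge j}2^{-l}\rho_l^q\,\beta(t_l)\,(X_{I_l}-X'_l).$$
So $c$ lies in the closed $\rho$-neighborhood $W$ of $\psi_j(\operatorname{supp}\nu)$. Since $\psi_j$ is 1-Lipschitz, (F2) shows that $W$ has length at most $6\rho^{1-\alpha}$.

The event $t_j\notin[\lambda^j,1-\lambda^j]$ has probability $2^{1-j}$. Outside it, (10) shows that the coefficient of the uniform variable $X_{I_j}$ in $c$ has modulus at least $\frac\gamma{48}(\lambda/4)^j\rho$. Given such a $t^*$, the variable $c$ therefore has a density bounded by $H=\frac{48}{\gamma\rho}(4/\lambda)^j$. By Fubini's theorem and (F1), the conditional probability of the event in (13) is at most
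$$2^{1-j}+H\int_W\nu\{t:|t-T(\mathcal D_j,w)|\le\rho_{j+1}\}\,dw\ \le\ 2^{1-j}+H\cdot6\rho^{1-\alpha}\cdot8\rho_{j+1}^\alpha .$$
By (11), the last term is at most $\frac{2304}\gamma(4/\lambda)^j2^{-Aj}\le\frac{2304}\gamma2^{-j}$. This proves (13).

**Step 4: one scale per call.** Run the algorithm with the same cost and seed, but with the oracle of $f_j$. Let $\hat t_k^{\,j}$ and $z_k^j$ be its estimate and its next query point after $k$ calls. Both are functions of $(\mathcal D_j,c)$.

For $J\ge2$, let $\Omega_J$ be the event that
$$|\hat t_k^{\,J+k}-t^*|>\rho_{J+k+1}\quad\text{and}\quad|z_k^{J+k}-t^*|>\rho_{J+k+1}\qquad\text{for all }k\ge0 .$$
By (13), $\Pr(\Omega_J)\ge1-4C_02^{-J}$. Almost surely, some $\Omega_J$ occurs.

On $\Omega_J$, we show by induction that the true run satisfies $\hat t_k=\hat t_k^{\,J+k}$ and $z_k=z_k^{J+k}$. This is clear for $k=0$. If it holds for all smaller indices, then $z_0,\dots,z_{k-1}$ are farther than $\rho_{J+k}$ from $t^*$. They lie outside $I_{J+k}$, where the oracles of $f$ and $f_{J+k}$ agree. The two runs thus receive the same first $k$ answers, which completes the induction.

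It follows that $|\hat t_k-t^*|>\rho_{J+k+1}$ for all $k$. By (11), inequality (8) holds almost surely.

**Step 5: fixing the risk measure.** By Fubini's theorem we can fix the $X_I$ so that, for $(\nu\times\mathrm{Leb})$-almost every $(t^*,y)$, inequality (8) holds for almost every seed.

By (F1), the measure $\nu\times\mathrm{Leb}$ gives mass at most $4d^{\,\alpha+N-1}$ to any set of diameter $d\le1$. Summing over a cover shows that every set of full measure has positive $\mathcal H^{N-2+q}$-measure. The map $(t^*,y)\mapsto g$ is bi-Lipschitz on $[0,1]^N$, because $\psi'\in[\frac12,1]$ and $1\le\tau\le3/(1-\gamma)$. The image of our set of full measure is the required $\mathcal C$. ∎

Taking $q=2$ in Corollary 5 and Theorem 7 determines the generic complexity up to an additive constant. For every risk measure and almost every cost, SNMI reaches accuracy $\varepsilon$ with $\log_2\log(1/\varepsilon)+O(1)$ calls. Every algorithm needs $\log_2\log(1/\varepsilon)-O(1)$ calls for some risk measure and a set of costs of positive volume. The additive constants may depend on the instance and the run, but not on $\varepsilon$.

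The size of the exceptional sets is sharp as well. Let $1<q'<q\le2$ and apply Theorem 7 with $q'$ to SNMI. Inequality (3) of order $q$ must fail on $\mathcal C$, since it would give an error of at most $\exp(-cq^k)$. As $q'\uparrow q$, the lower bound $N-2+q'$ on the dimension of $\mathcal C$ approaches $N-2+q$. The dimension in Theorem 3 therefore cannot be lowered.

## 7 Conclusions & Future Work

The second-order hypothesis behind the quadratic convergence theorem of [1] holds for every Markovian coherent risk measure and almost every cost. Its constant is polynomial under random perturbations, the exceptional costs obey a sharp dimension bound, and no algorithm based on worst-case distributions guarantees a higher order. SNMIII needs a safeguard once $\gamma\ge1/3$.

All results assume exact worst-case distributions, and an extension to inexact solvers would be useful in practice. We have not optimized the polynomial in (4), and we do not know whether the second term of (7) is necessary for all algorithms.
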